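# Optimal signals for strategic arrivals to a queue with uncertain service rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Poisson number of customers, with mean $\lambda$, choose when to arrive at a first-come first-served single-server queue in order to minimize their expected waiting times. The server is in one of finitely many modes, each with a service time of finite variance, and only the operator knows which. We ask what the operator should tell the customers, allowing arbitrary public and private signals. Suppose that customers may queue before the opening and that every mode is overloaded. We then give a formula for the least equilibrium waiting time, and an explicit private signal that attains it up to an error exponentially small in $\lambda$. This signal is strictly better than every public one for large $\lambda$, and it depends only on the prior distribution of the mean service time. For arbitrary loads we determine how much private communication can be worth. Up to an error of order $\sqrt\lambda$, it removes at most one half of the waiting time left by the best public signal when early arrivals are allowed, and at most one quarter when they are not. Both constants are sharp.

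## 1 Introduction

The operator of a security checkpoint or a passport office often knows in the morning whether service will be fast or slow. The customers do not, and they must decide when to come. Ravner and Sakuma [17] brought this uncertainty into the ?/M/1 arrival game of Glazer and Hassin [8]. In their model each customer receives a noisy binary signal about the server, and they examine how the resulting beliefs affect arrival times and delays. They take the signal as given. We ask which signal minimizes the equilibrium waiting time, and how much it can save.

Among public announcements, telling the truth is asymptotically best. Customers who share a belief compete until each of them expects to wait as long as the last one to arrive. Private signals break this indifference. A pessimist expects the queue to be growing at a time when an optimist expects it to be draining, so the pessimist comes earlier and expects to wait less than she would at the end. To exploit this effect the operator must choose, for each mode, a distribution of signals under which every customer prefers her own arrival time to every other.

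Let $\chi$ be the mean service time of the randomly drawn mode, and let the queue admit customers until time $T=\lambda\tau$. Our main result concerns the model of [8], in which customers may queue before the opening. If $\chi>\tau$ in every mode, then the least equilibrium waiting time over all signal mechanisms is, up to an exponentially small error,

$$
W^*=\lambda\Big(\tfrac12\mathrm E\chi+R\Big)-T,\qquad R=2\int_0^\infty r(x)\,dx, \tag{1}
$$

where $r(x)\in[0,1]$ is the solution of

$$
r(x)\big(1-\ln r(x)\big)=\mathrm E\big(1-x/\chi\big)^+ . \tag{2}
$$

The best public signal gives $\lambda\mathrm E\chi-T+O(\sqrt\lambda)$, and $R<\frac12\mathrm E\chi$.

**Main contributions.** All results are for the stochastic queue, with finitely many modes and general service times of finite variance.

- *The optimal signal.* With early arrivals, (1) is a lower bound for every mechanism, every $\lambda$ and every $T$. If all modes are overloaded, an explicit mechanism has an equilibrium that attains it up to $e^{-c\lambda}$, and exactly when $T=0$. All of its equilibria then attain it up to $o(\lambda)$ (Theorem 1).
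- *The largest value of private information.* For arbitrary loads, no mechanism brings the waiting time below $1/2$ of the public optimum with early arrivals, or below $3/4$ of it without them, up to $O(\sqrt\lambda)$. The second setting is that of [17]. Neither constant can be improved (Theorem 2).
- *When public signals are suboptimal.* With early arrivals, private signals save an amount of order $\lambda$ as soon as one of at least two modes is overloaded. We also give a sufficient condition without early arrivals (Proposition 2).

We do not determine the exact optimum when early arrivals are forbidden or when some mode is not overloaded.

**Background and related literature.** The arrival game originates in [8]. Hassin and Kleiner [10] removed early arrivals, Juneja and Shimkin [14] studied tardiness costs and the fluid limit, and Breinbjerg [4] allowed general service times. See [11] for a survey. In the fluid bottleneck model of transportation, Arnott, de Palma and Lindsey [1] and Wu et al. [18] evaluate information about capacity that is common to all commuters, and Khan and Amin [15] study a population of which only a fraction is informed. Griesbach et al. [9] optimize public signals for route choice between parallel fluid queues.

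The closest work is that of Heydaribeni and Savla [12], who design private recommendations for a fluid arrival game with an uncertain opening time. They derive a local obedience condition, show that full disclosure is the only obedient scheme in certain restricted classes, and solve examples numerically. We know of no earlier solution over all signal mechanisms for an arrival game with uncertain service rate.

Our class of mechanisms is the one underlying Bayes correlated equilibrium [3]. The plan of keeping only deviations in one direction, solving the relaxed problem and then checking the remaining constraints follows the treatment of first-price auctions by Bergemann, Brooks and Morris [2]. A waiting line is also an all-pay contest [13]. Our verification of equilibrium uses the monotonicity condition of Krishna and Morgan [16] for such contests, and [6] shows what happens with binary signals when it fails. Chen [5] found that private signals reduce effort in a two-player contest with private values.

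**Paper organization.** Section 2 defines the game and Section 3 treats public signals. Section 4 constructs the optimal mechanism. Section 5 deals with arbitrary loads, with and without early arrivals, and Section 6 concludes. Three longer proofs are in the appendices.

## 2 Model and Preliminaries

The server is in mode $M\in\{1,\dots,n\}$, where $n\ge2$ and $\pi_i=\mathrm P(M=i)>0$. In mode $i$ the service times are iid and positive, with mean $\chi_i$ and second moment $s_i<\infty$. We assume $\chi_1<\dots<\chi_n$ and write

$$\chi=\chi_M,\qquad L_i=\lambda\chi_i,\qquad L=L_M,\qquad s=\max_i s_i .$$

The number of customers is Poisson with mean $\lambda$. Service starts at time $0$ and is first-come first-served, with ties broken uniformly at random. Everybody who arrives by the closing time $T=\lambda\tau\ge0$ is served. Mode $i$ is *overloaded* if $\chi_i>\tau$. Asymptotic statements refer to $\lambda\to\infty$ with $\tau$ and the modes fixed. We consider two acceptance periods:

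- **(E)** $\mathcal T=(-\infty,T]$, with early arrivals, as in [8];
- **(N)** $\mathcal T=[0,T]$, without early arrivals, as in [10, 17].

Fix a mode $i$, and let arrival times be iid with cdf $F$. Let $A(t)$ be the work that has arrived by time $t$. The virtual waiting time is $V(t)=A(t)-t+J(t)$, where the cumulative idle time is

$$J(t)=\sup_{0\le u\le t}\big(u-A(u)\big)^+=\int_0^t\mathbf 1(V(u)=0)\,du$$

for $t\ge0$, and $J(t)=0$ for $t<0$. Write $F^\circ(t)=\frac12(F(t-)+F(t))$, and define $V^\circ$ likewise. A tagged customer faces a Poisson$(\lambda)$ number of others, so her expected waiting time at $t$ is

$$
w_i(t;F)=\mathrm EV^\circ(t)=L_iF^\circ(t)-t+I_i(t;F),\qquad I_i(t;F)=\mathrm EJ(t). \tag{3}
$$

The function $I_i$ is nondecreasing, with density $\iota_i(t)=\mathrm P(V(t)=0)$. Also $0\le w_i(t;F)$ and $w_i(T;F)\le L_i$. We will often use the identity $\int F^\circ dF=\frac12$.

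**Lemma 1.**

(i) *Let $\hat I_i(t)=\sup_{0\le u\le t}(u-L_iF(u))^+$. Then $|I_i(t;F)-\hat I_i(t)|\le2\sqrt{\lambda s}$ on $[0,T]$.*

(ii) *If $L_iF(t)\ge t+\lambda\eta$ with $\eta>0$, then $\iota_i(t)\le\exp(-\lambda\eta^2/2s)$.*

(iii) *The map $F\mapsto I_i(\cdot;F)$ is continuous from the weak topology to $C[0,T]$.*

*Proof.* The martingale $A-L_iF$ has variance at most $\lambda s$, so (i) follows from Doob's inequality. For (ii), $V(t)=0$ implies $A(t)\le t$. Apply Markov's inequality with $\theta=\eta/s$ to the bound $\mathrm Ee^{-\theta A(t)}\le\exp(-\theta L_iF(t)+\theta^2\lambda s/2)$. For (iii), moving every arrival by at most $\epsilon$ changes $J$ by at most $\epsilon$, and $J\le T$. Couple the arrival times so that they converge almost surely and use bounded convergence. ∎

### 2.1 Signal mechanisms

**Definition 1.** A *signal mechanism* consists of a random element $\omega$, which determines $M$ and may contain further randomization, and a kernel $\kappa(dy\mid\omega)$. Given $\omega$, the customers receive iid signals with law $\kappa(\cdot\mid\omega)$. Given $M$, the population size and the service times are independent of $\omega$ and of the signals. All spaces are standard Borel. The mechanism is *public* if $\kappa(\cdot\mid\omega)$ is always a point mass.

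The mechanism of [17] has $n=2$ and $\omega=M$, and its signal names the true mode with probability $q$. Our customers know the mechanism and are fully Bayesian. In particular, they take into account that a single mode governs all service times and all signals.

A strategy is a kernel $\sigma(dt\mid y)$. Given $\omega$, it induces the arrival cdf $F_\omega=\int\sigma(\cdot\mid y)\,\kappa(dy\mid\omega)$. Let $Y$ be the signal of a tagged customer, and put

$$c(y,t)=\mathrm E\big[w_M(t;F_\omega)\mid Y=y\big].$$

**Definition 2.** A strategy $\sigma$ is an *equilibrium* if, for almost every signal $y$, the measure $\sigma(\cdot\mid y)$ is concentrated on the minimizers of $c(y,\cdot)$ over $\mathcal T$. Its *waiting time* is $W=\mathrm E\int w_M(t;F_\omega)\,F_\omega(dt)$.

In equilibrium $W\le L_n$, since a customer may arrive at $T$. Moreover, no rule that replaces the prescribed time $t$ by another, possibly random, time can lower a customer's expected wait. We call this property *obedience*.

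## 3 Public signals

The first lemma gives existence of an equilibrium among customers who share a belief. It allows an additional exogenous crowd, which is needed only in Appendix C.

**Lemma 2.** *Let Poisson many customers share a belief $(\rho_i)$ and bring mean total work $\ell_i>0$ in mode $i$. Suppose there is also a Poisson crowd with mean total work $e_i\ge0$, which is ahead of everybody else in (E) and arrives at $0$ in (N). Then some cdf $F$ is concentrated on the minimizers of $c=\sum_i\rho_iw_i$.*

*Proof.* Put $e=\sum\rho_ie_i$ and $\ell=\sum\rho_i\ell_i$. Take a nondecreasing 1-Lipschitz function $I$ on $[0,T]$ with $I(0)=0$, extended by zero to the left. Define

$$C=e+\ell-T+I(T),\qquad H(t)=\big(C-e+t-I(t)\big)/\ell .$$

Then $H$ is nondecreasing and $1/\ell$-Lipschitz, and $H(T)=1$. In (E) let $F=H^+$. In (N) let $F=\max\{H,x_0\}$ on $[0,T]$, where $x_0$ is the point of $[0,1]$ nearest to $(2C-e)/\ell=2H(0)+e/\ell$. Note that $x_0\ge H(0)$.

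By Lemma 1(iii) and Schauder's theorem we can choose $I$ so that $I=\sum\rho_iI_i$. Apart from $t=0$ in (N), we then have $c(t)=C+\ell(F(t)-H(t))$. This is at least $C$, with equality wherever $F$ increases. In (N), $c(0)=(e+\ell x_0)/2$. This is at least $C$ if $x_0=0$, equal to $C$ if $0<x_0<1$, and at most $C$ if $x_0=1$. ∎

Define the benchmark

$$
B=\mathrm E(L-T)^+\ \text{ in (E)},\qquad B=\mathrm E\min\{L/2,\ (L-T)^+\}\ \text{ in (N)}.
$$

**Proposition 1.** *Every equilibrium of a public mechanism has $W\ge B$. Under full disclosure of the mode an equilibrium exists, and every equilibrium has $W\le B+2\sqrt{\lambda s}$.*

*Proof.* Fix a public signal $y$ and let $F=\sigma(\cdot\mid y)$. The only possible atom of $F$ is at $0$ in (N), since any other atom is undercut by arriving slightly earlier. If $F$ is the unit mass at $0$, the cost is $\mathrm E[L/2\mid y]$. Otherwise there are optimal times $t_k$ with $F^\circ(t_k)\to1$. As $w_i(t;F)\ge(L_iF^\circ(t)-T)^+$, the cost is then at least $\mathrm E[(L-T)^+\mid y]$. Averaging over $y$ gives $W\ge B$.

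Existence follows from Lemma 2. When mode $i$ is disclosed, the equilibrium cost is $\min_tw_i(t;F)$, and we apply Lemma 1(i). If $\hat I_i(T)=0$, then $w_i(T;F)\le L_i-T+2\sqrt{\lambda s}$. If $\hat I_i(T)>0$, then along times at which $t-L_iF(t)$ approaches its supremum we have $\limsup w_i(t;F)\le2\sqrt{\lambda s}$. In (N) we also have $w_i(0;F)\le L_i/2$. ∎

## 4 Optimal private signals

### 4.1 The mechanism

The function $r$ in (2) decreases strictly from $1$ to $0$ on $[0,\chi_n]$ and vanishes afterwards. Put $y_i=r(\chi_i)$, so that $1>y_1>\dots>y_n=0$. For $0<y\le1$ define

$$
m(y)=\sum_{i:\,y_i<y}\frac{\pi_i}{\chi_i},\qquad \Gamma(y)=\int_0^y\frac{du}{m(u)},\qquad g_i(y)=\frac{(\Gamma(y)-\Gamma(y_i))^+}{\chi_i\,y}. \tag{4}
$$

**Definition 3.** In the mechanism $\mathcal G$ we have $\omega=M$, and in mode $i$ the customers receive iid signals in $[0,1]$ with density $g_i$.

Let $G_i$ be the cdf of $g_i$, and put

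$$a(y)=\sum_i\pi_i\chi_ig_i(y)^2 .$$

The next lemma shows that the signal is uniform ex ante, that the posterior after signal $y$ is $(\pi_ig_i(y))_i$, and that higher signals are more optimistic.

**Lemma 3.**

(i) *The $g_i$ are Lipschitz probability densities, and $\sum_i\pi_ig_i=1$.*

(ii) *The difference $\chi_{i+1}g_{i+1}-\chi_ig_i$ is nonnegative, positive on $(y_{i+1},1]$, and bounded away from zero on $[y_1,1]$.*

(iii) *For $j\ge2$, the tail $\sum_{i\ge j}\pi_ig_i$ equals $1$ on $[0,y_{j-1}]$ and decreases strictly on $[y_{j-1},1]$.*

(iv) *If $h_1,\dots,h_n$ are probability densities on $[0,1]$ with $\sum_i\pi_ih_i=1$, then*

$$\int_0^1y\sum_i\pi_i\chi_ih_i(y)^2\,dy\ \ge\ \int_0^1y\,a(y)\,dy=R .$$

(v) *$\dfrac1{2\,\mathrm E[1/\chi]}\le R<\dfrac{\mathrm E\chi}2$.*

*Proof.* Differentiating (2) shows that under the substitution $u=r(x)$,

$$
\frac{-\ln u}{m(u)}\,du=-dx . \tag{5}
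$$

(i) The function $y\sum\pi_ig_i(y)$ vanishes at $0$ and has derivative $m\Gamma'=1$. By Fubini's theorem and (5),

$$\chi_i\int_0^1g_i(y)\,dy=\int_{y_i}^1\frac{-\ln u}{m(u)}\,du=\chi_i .$$

The $g_i$ are constant on $(0,y_{n-1}]$, and hence Lipschitz on $[0,1]$.

(ii) This is immediate from (4).

(iii) The function $y\sum_{i\ge j}\pi_ig_i(y)$ vanishes at $0$. Its derivative is $1$ on $(0,y_{j-1})$. Afterwards the derivative is $\big(\sum_{i\ge j}\pi_i/\chi_i\big)/m(y)$, which is nonincreasing and less than $1$. The claim follows by concavity.

(iv) Since $g_i=0$ wherever $\Gamma(y)<\Gamma(y_i)$,

$$
y\chi_i(h_i^2-g_i^2)\ \ge\ y\chi_i(h_i-g_i)^2+2\big(\Gamma(y)-\Gamma(y_i)\big)(h_i-g_i).
$$

Multiply by $\pi_i$, sum and integrate. The last term contributes zero, by the two constraints on $h$ and $g$. This proves the inequality, and shows that it is strict unless $h=g$ almost everywhere. By (4) and (i), $(y^2a(y))'=2y/m(y)$. Integration by parts and (5) then give

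$$\int_0^1y\,a(y)\,dy=\int_0^1\frac{-2y\ln y}{m(y)}\,dy=R .$$

(v) The Cauchy–Schwarz inequality gives $a\ge1/\mathrm E[1/\chi]$. For the upper bound take $h_i\equiv1$ in (iv). ∎

### 4.2 Equilibrium and optimality

Suppose for the moment that the server never idles, and that a customer with signal $y$ arrives at time $\varphi(y)$. Imitating signal $x$ costs her $\sum_i\pi_ig_i(y)L_iG_i(x)-\varphi(x)$. The first-order condition at $x=y$ is $\varphi'=\lambda a$, which suggests the strategy

$$\varphi_0(y)=T-\lambda\int_y^1a(x)\,dx .$$

The following lemma, proved in Appendix A, turns this into an exact equilibrium of the stochastic queue. Part (c) is used in Section 5.

**Lemma 4.** *Let $\tau<\chi_1$ and $\delta=\exp(-\lambda(\chi_1-\tau)^2/2s)$. Consider the mechanism $\mathcal G$.*

(a) *In (E) with $T=0$, the strategy $\varphi_0$ is an equilibrium for every $\lambda$, and $W=W^*$.*

(b) *In (E), for all large $\lambda$ there is an equilibrium $\varphi$ with $\sup|\varphi-\varphi_0|=O(\lambda\delta)$ and $W=W^*+O(\lambda\delta)$.*

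(c) *In (N) with $\tau>0$, for all large $\lambda$ there is an equilibrium in which the signals up to some $u\in(y_1,1]$ arrive at $0$. There is a number $z=\varphi_0(u)+O(\lambda\delta)$ such that*

$$0<z\le\tfrac12\sum_i\pi_ig_i(u)L_iG_i(u)+T\delta,\qquad W\le W^*+uz+O(\lambda\delta).$$

**Theorem 1.** *Consider the model (E), and let $W^*$ be given by (1).*

(i) *For all $\lambda>0$ and $T\ge0$, every equilibrium of every signal mechanism has $W\ge W^*$.*

(ii) *If $T=0$, then $\mathcal G$ has an equilibrium with $W=W^*$ for every $\lambda$.*

(iii) *If $\tau<\chi_1$, there is $c>0$ such that, for all large $\lambda$, $\mathcal G$ has an equilibrium with $W\le W^*+e^{-c\lambda}$.*

(iv) *If $\tau<\chi_1$, then $W=W^*+o(\lambda)$ uniformly over all equilibria of $\mathcal G$.*

**Remark 1.** In overload the saving over the best public signal is $\lambda(\frac12\mathrm E\chi-R)+O(\sqrt\lambda)$, and the coefficient of $\lambda$ is positive by Lemma 3(v). The mechanism $\mathcal G$ does not depend on $\lambda$, on $T$, or on the service distributions beyond their means.

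*Proof.* Parts (ii) and (iii) follow from Lemma 4, and (iv) is proved in Appendix B. We prove (i).

Fix an equilibrium, and put $F_i=\mathrm E[F_\omega\mid M=i]$ and $\bar F=\sum\pi_iF_i$. For $t<t'\le T$, since idle time is nondecreasing, (3) gives

$$w_M(t';F_\omega)-w_M(t;F_\omega)\ \ge\ L\big(F_\omega^\circ(t')-F_\omega(t)\big)-(t'-t).$$

Apply obedience to the rule that moves every arrival in $(t,t+\epsilon]$ to $t$. The integral of $F^\circ_\omega(t')-F_\omega(t)$ over this interval, with respect to $F_\omega$, is $\frac12(F_\omega(t+\epsilon)-F_\omega(t))^2$. Jensen's inequality, conditionally on $M$, therefore yields

$$
\sum_i\pi_iL_i\big(F_i(t+\epsilon)-F_i(t)\big)^2\ \le\ 2\int_{(t,t+\epsilon]}(t'-t)\,\bar F(dt'). \tag{6}
$$

Let $D=\bar F(t+\epsilon)-\bar F(t)$. The left side of (6) is at least $L_1D^2$, and the right side is at most $2\epsilon D$. Hence $\bar F$ is Lipschitz, and so is each $F_i$. Denote their densities by $\bar f$ and $f_i$. Dividing (6) by $\epsilon^2$ at a point of differentiability gives

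$$
\sum_i\pi_iL_if_i(t)^2\le\bar f(t)\qquad\text{for almost every }t. \tag{7}
$$

Let $h_i(y)$ be the value of $f_i/\bar f$ at the $y$-quantile of $\bar F$. These are probability densities on $[0,1]$ with $\sum\pi_ih_i=1$. By (7), the substitution $y=\bar F(t)$ and Lemma 3(iv),

$$
\int_{-\infty}^T\bar F(t)\,dt\ \ge\ \int_{\{\bar f>0\}}\bar F\sum_i\pi_iL_i\Big(\frac{f_i}{\bar f}\Big)^2\bar f\,dt
=\lambda\int_0^1y\sum_i\pi_i\chi_ih_i^2\,dy\ \ge\ \lambda R .
$$

Finally, dropping the idle time in (3) gives

$$W\ \ge\ \tfrac12\mathrm EL-\int t\,\bar F(dt)=\tfrac12\mathrm EL-T+\int_{-\infty}^T\bar F(t)\,dt\ \ge\ W^*. \qquad ∎$$

### 4.3 Numerical analysis

Let $n=2$ and $\pi_2=p$, and put $m_1=\mathrm E[1/\chi]$ and $m_2=p/\chi_2$. The threshold $y_1$ solves $y_1(1-\ln y_1)=p(1-\chi_1/\chi_2)$. For $y\ge y_1$ we have

$$
a(y)=\frac1{m_1}+\Big(\frac1{m_2}-\frac1{m_1}\Big)\frac{y_1^2}{y^2},\qquad
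R=\frac1{2m_1}+\Big(\frac1{m_2}-\frac1{m_1}\Big)y_1^2\Big(\frac12-\ln y_1\Big). \tag{8}
$$

A signal below $y_1$ is sent only on slow days. All other signals leave the customer uncertain. The table evaluates (8) for $\tau=1.5$. Its first row uses the service means and the prior from the experiments in [17].

| $(\chi_1,\chi_2)$ | $p$ | $y_1$ | $B/\lambda$ | $W^*/\lambda$ | saving |
|---|---|---|---|---|---|
| $(2,4)$ | $1/2$ | 0.068 | 1.500 | 1.411 | 5.9% |
| $(2,8)$ | $1/5$ | 0.034 | 1.700 | 1.448 | 14.8% |
| $(2,20)$ | $1/9$ | 0.020 | 2.500 | 1.938 | 22.5% |

## 5 General loads

We now allow arbitrary $\tau$ and both acceptance periods. A private warning to a few customers on slow days already improves on every public signal. The proof is in Appendix C.

**Proposition 2.** *In (E), suppose that $\tau<\chi_n$. In (N), suppose that $\tau<\chi_j<2\tau$ for some $j\ge2$. Then there are $\gamma>0$ and a mechanism which, for all large $\lambda$, has an equilibrium with $W\le B-\gamma\lambda$.*

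In (E) the condition is also necessary, because $B=0$ when $\tau\ge\chi_n$.

To bound the possible gain we need an argument that accounts for idling. We test obedience against multiplying the arrival time by a random factor slightly less than one. With a suitable law for this factor, the test reduces to an inequality for individual sample paths.

**Lemma 5.** *Let $k\ge1$ and $U(t)=\int_0^1V(tx)\,kx^{k-1}dx$ for $0\le t\le T$. On every sample path,*

$$
Z:=\int_{\mathcal T}V^\circ\,dA+k\int_{(0,T]}(V^\circ-U)\,dA\ \ge\ \tfrac12\big(A(T)^2-T^2\big)^+-\frac{T^2}k .
$$

*Proof.* The function $U$ is Lipschitz, $U(0)=V(0)$, and $V=U+tU'/k$ almost everywhere. On $(0,T]$ we have $dA=dV+\mathbf 1(V>0)\,dt$. Hence

$$\int_{(0,T]}V^\circ dA=\tfrac12\big(V(T)^2-V(0)^2\big)+\int_0^TV\,dt .$$

Since $U\ge0$, we may bound $U\,dA$ by $U\,dV+U\,dt$. Integration by parts then gives

$$\int_{(0,T]}U\,dA\ \le\ U(T)V(T)-\tfrac12\big(U(T)^2+V(0)^2\big)-\frac1k\int_0^TtU'^2dt+\int_0^TU\,dt .$$

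Arrivals up to time $0$ contribute at least $\frac12V(0)^2$ to $\int_{\mathcal T}V^\circ dA$. We also have

$$k\int_0^T(V-U)\,dt=\int_0^TtU'\,dt=TU(T)-\int_0^TU\,dt .$$

Writing $D=V(T)-U(T)$ and collecting terms, we obtain

$$
Z\ \ge\ \tfrac12V(T)^2+TV(T)+\Big(\frac k2D^2-TD\Big)+\int_0^Tt\Big(U'^2+\frac{U'}k\Big)dt .
$$

The last two terms are at least $-T^2/(2k)$ and $-T^2/(8k^2)$, respectively. It remains to use $V(T)\ge(A(T)-T)^+$. ∎

**Theorem 2.** *Let $\lambda\ge1$ and $\tau\ge0$. In both (E) and (N), every equilibrium of every signal mechanism satisfies*

$$
W\ \ge\ \mathrm E\,\frac{(L^2-T^2)^+}{2L}-\sqrt\lambda\;\mathrm E\,\frac{s_M+\tau^2}{\chi}. \tag{9}
$$

*Consequently,*

$$W\ge\tfrac12B-O(\sqrt\lambda)\ \text{ in (E)},\qquad W\ge\tfrac34B-O(\sqrt\lambda)\ \text{ in (N)}.$$

*Both constants are sharp. For every $\epsilon>0$ there are two-mode instances, with $B$ a positive multiple of $\lambda$, in which $\mathcal G$ has for all large $\lambda$ an equilibrium with $W\le(\frac12+\epsilon)B$ in (E), respectively $W\le(\frac34+\epsilon)B$ in (N).*

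*Proof. The lower bound.* Condition on $\omega$, write $w=w_M(\cdot;F_\omega)$, and let $\bar w(t)=\int_0^1w(tx)\,kx^{k-1}dx$. Adding a job of size $S$ at time $t>0$ leaves $U(t)$ unchanged. Adding it at any time $t$ raises $V^\circ(t)$ by $S/2$. The Mecke formula for Poisson processes [7, Theorem 4.1] therefore gives

$$
\mathrm E[Z\mid\omega]\ \le\ L\Big(\int_{\mathcal T}w\,dF_\omega+k\int_{(0,T]}(w-\bar w)\,dF_\omega\Big)+\frac{(k+1)\lambda s_M}2 .
$$

By Lemma 5 and Jensen's inequality, the left side is at least $\frac12(L^2-T^2)^+-T^2/k$. Divide by $L$ and take expectations. The first integral has mean $W$. The second has nonpositive mean, by obedience against the rule that replaces $t>0$ by $tX$, where $X$ has density $kx^{k-1}$ on $[0,1]$. Taking $k=\sqrt\lambda$ proves (9).

The quantity $(L^2-T^2)^+/(2L)$ equals $\frac12(L-T)^+(1+T/L)$, so it is always at least $\frac12(L-T)^+$. It is at least $\frac34(L-T)^+$ when $L\le2T$, and at least $\frac34\cdot\frac L2$ when $L\ge2T$. This gives the two consequences.

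*Sharpness.* Take $n=2$ and $\pi_2=p\downarrow0$. The equation for $y_1$ gives $y_1\le p/(1-\ln p)=o(p)$. Together with (8) it also gives

$$R\le\frac1{2m_1}+(\chi_2-\chi_1)\,y_1 .$$

In (E), take $T=0$ and $(\chi_1,\chi_2)=(1,p^{-2})$. Then $R=o(1/p)$ and $\mathrm E\chi\ge1/p$, so $W^*/B=\frac12+R/\mathrm E\chi\to\frac12$. Theorem 1(ii) applies.

In (N), take $(\chi_1,\chi_2)=(1,2)$ and $\tau=1-p^2$. Then $m_1=1-p/2$, $m_2=p/2$ and $y_1\le p/2$. Thus

$$B/\lambda=p+O(p^2),\qquad W^*/\lambda\le\tfrac34p+o(p).$$

Let $(u,\zeta)$ be any limit point, as $\lambda\to\infty$, of the pair $(u,z/\lambda)$ in Lemma 4(c). It suffices to show that $u\zeta=o(p)$.

The density $g_1$ is nondecreasing by Lemma 3(iii), so $G_1(u)\le u$. By (4), $\pi_2g_2(u)\le y_1/u+p$. Lemma 4(c) therefore gives

$$\zeta\le u/2+y_1/u+p .$$

On the other hand, (8) gives $a(y)\le1+p+y_1/y^2$ for $y\ge y_1$, so

$$\zeta=\tau-\int_u^1a(y)\,dy\ \ge\ u-2p-y_1/u .$$

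Combining the two bounds yields $u^2\le4y_1+6pu$, and hence $u^2\le8y_1+36p^2=o(p)$. Finally, $u\zeta\le u^2/2+y_1+pu=o(p)$. ∎

## 6 Conclusion

When early arrivals are allowed and every mode is overloaded, the operator's problem is solved by the signal densities (4), and its value is (1). For arbitrary loads, private signals can asymptotically remove at most one half of the delay left by public ones, or one quarter without early arrivals. These limits are approached when slow days are rare.

The exact optimum remains open in two cases. If some mode is not overloaded, the lower bound $W^*$ is still valid in (E) but need not be attained, and it can even be negative. Without early arrivals, deviations to the crowd at the opening are a further constraint that the local condition (7) does not capture. Tardiness costs, and customers who must learn the meaning of their signals from experience as in [17], are also natural next steps.

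## Appendix A. Detailed proof of Lemma 4

**Idling is rare.** The number $a(y)$ is a weighted average of the $\chi_ig_i(y)$, so $\chi_1g_1\le a$ by Lemma 3(ii). Hence $L_1G_1-\varphi_0$ is nonincreasing. Its value at $1$ is $L_1-T$, and so

$$
L_iG_i(y)\ \ge\ L_1G_1(y)\ \ge\ \varphi_0(y)+\lambda(\chi_1-\tau). \tag{10}
$$

In particular $\varphi_0(y_1)<0$.

Let $\mathcal K$ be the set of Lipschitz functions $\varphi$ on $[0,1]$ with $\varphi(1)=T$ and $\lambda a\le\varphi'\le2\lambda a$ almost everywhere. It is convex and compact in $C[0,1]$, and all its members satisfy $\varphi\le\varphi_0$. In (E), let signal $y$ arrive at $\varphi(y)$. In (N), take also $z\in[0,T]$ and put $u=\varphi^{-1}(z)>y_1$. Signals $y\le u$ arrive at $0$, and the others at $\varphi(y)$.

In either case $F_i(t)\ge G_i(\varphi^{-1}(t))$ on $[0,T]$. By (10) and Lemma 1(ii), $\iota_i\le\delta$ on $[0,T]$.

**A fixed point.** Define

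$$\Phi(y)=\varphi_0(y)-\sum_i\pi_i\int_y^1g_i(x)\,d\big[I_i(\varphi(x))\big].$$

Its derivative is $\lambda a+\varphi'\sum\pi_ig_i\,\iota_i(\varphi)$, which lies in $[\lambda a,(1+2\delta)\lambda a]$. Thus $\Phi\in\mathcal K$ once $\delta\le\frac12$. In (N) define also

$$D_i=\tfrac12L_iG_i(u)-z+I_i(z),\qquad \Delta=\sum_i\pi_ig_i(u)D_i,$$

and map $z$ to the point of $[0,T]$ nearest to $z+\Delta$.

The arrival distributions depend weakly continuously on $(\varphi,z)$. By Lemma 1(iii), and integration by parts in the definition of $\Phi$, both maps are continuous. Schauder's theorem gives a fixed point, at which $\sup|\varphi-\varphi_0|=O(\lambda\delta)$. In (N) we have $\Delta>0$ whenever $z=0$. So at the fixed point $z>0$, and either $\Delta=0$, or $z=T$ and $\Delta\ge0$. The inequality $\Delta\ge0$ gives the stated bound on $z$.

**Best responses.** For almost every $x\in[0,1]$ in (E), and almost every $x\in[u,1]$ in (N), put

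$$d_i(x)=\frac d{dx}\,w_i(\varphi(x))=L_ig_i(x)-\varphi'(x)+\iota_i(\varphi(x))\,\varphi'(x).$$

The fixed point equation says that $\sum_i\pi_ig_i(x)d_i(x)=0$.

We claim that $d_i(x)$ is nondecreasing in $i$. If $\varphi(x)<0$, the last term vanishes and Lemma 3(ii) applies. If $\varphi(x)\ge0$, then $x>y_1$. The increments of $L_ig_i(x)$ in $i$ are then at least a positive multiple of $\lambda$, while the last term is $O(\lambda\delta)$. This proves the claim for large $\lambda$.

By Lemma 3(iii) and summation by parts,

$$
\frac d{dx}\,c(y,\varphi(x))=\sum_i\pi_ig_i(y)\,d_i(x) \tag{11}
$$

is nonincreasing in $y$. It vanishes at $y=x$, so it is nonpositive for $x<y$ and nonnegative for $x>y$. In (E), times before $\varphi(0)$ are worse than $\varphi(0)$. Hence $\varphi(y)$ is a best response. When $T=0$ there is no idling on $\mathcal T$, so this verification applies to $\varphi_0$ for every $\lambda$.

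In (N) we have $D_i=w_i(z)-w_i(0)$. By Lemma 3(ii), the increments of $L_iG_i(u)$ in $i$ are at least those of $L_iG_i(y_1)$, which are positive multiples of $\lambda$. Since $I_i\le T\delta$, the numbers $D_i$ increase with $i$ for large $\lambda$. Thus $c(y,z)-c(y,0)$ is nonincreasing in $y$, and it equals $\Delta$ at $y=u$. Signals $y\le u$ therefore weakly prefer $0$ to $z$, and signals $y>u$ weakly prefer $z$ to $0$. Times in $(0,z)$ are no better than $z$, because nobody arrives there. Together with (11), this proves that the strategy is an equilibrium.

**The waiting time.** By (3), $W$ equals $\frac12\mathrm EL$ minus the mean arrival time, plus a term in $[0,T\delta]$. The mean arrival time is $\int_0^1\varphi$ in (E), and $\int_u^1\varphi\ge\int_0^1\varphi-uz$ in (N). Since $\int_0^1\varphi_0=T-\lambda R$ by Lemma 3(iv), all three parts follow. ∎

## Appendix B. Detailed proof of Theorem 1(iv)

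Let $F_i^0$ be the arrival cdf in mode $i$ under $\varphi_0$, and put

$$c^0(y,t)=\sum_i\pi_ig_i(y)\big(L_iF_i^0(t)-t\big).$$

The function $c^0(y,\lambda\theta)/\lambda$ is continuous, does not depend on $\lambda$, and tends to infinity as $\theta\to-\infty$, uniformly in $y$. Apply (11) with the idle terms removed, using the strict inequalities in Lemma 3(ii) and (iii) for the slowest mode. For $y>y_{n-1}$, the only minimizer of $c^0(y,\cdot)$ is $\varphi_0(y)$. For $y\le y_{n-1}$, the minimizers form the interval $[\varphi_0(0),\varphi_0(y_{n-1})]$. Moreover, $\int_0^1c^0(y,\varphi_0(y))\,dy=W^*$.

Take any sequence of equilibria of $\mathcal G$ with $\lambda\to\infty$, with arrival cdfs $F_i$. Deviating to $\varphi_0$ is not profitable, so

$$
\sum_i\pi_i\int w_i(t;F_i)\,(F_i-F_i^0)(dt)\le0. \tag{12}
$$

Since $F_i^0$ is continuous, integration by parts gives $\int(F_i^\circ-F_i^0)\,d(F_i-F_i^0)=0$. Next,

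$$\int I_i(t;F_i)\,(F_i-F_i^0)(dt)=\int_0^T\iota_i(t)\big(F_i^0(t)-F_i(t)\big)\,dt\ \ge\ -T\delta .$$

The inequality holds because $\iota_i(t)\le\delta$ wherever $F_i(t)>F_i^0(t)$, by (10) and Lemma 1(ii). Let $\xi$ be the equilibrium arrival time of a customer with signal $Y$. Substituting (3) into (12) now gives

$$\mathrm E\big[c^0(Y,\xi)-c^0(Y,\varphi_0(Y))\big]\le T\delta .$$

The expression in brackets is nonnegative. It follows that the laws of $(Y,\xi/\lambda)$ are tight, and that every weak limit is concentrated on the minimizers described above. The same is true conditionally on each mode. Hence $F_i(\varphi_0(x))\to G_i(x)$ for every $x>y_{n-1}$. By monotonicity, $F_i-F_i^0\to0$ uniformly on $[\varphi_0(x),T]$ for each such $x$.

Since $\varphi_0(y_{n-1})<0$, this covers $[0,T]$. By (10) and Lemma 1(ii), $I_i(T;F_i)=o(\lambda)$. Comparing the equilibrium with the strategy $y\mapsto\varphi_0(\max\{y,x\})$, for fixed $x>y_{n-1}$, gives

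$$W\le\int_0^1c^0\big(y,\varphi_0(\max\{y,x\})\big)\,dy+o(\lambda).$$

Divide by $\lambda$, let $\lambda\to\infty$, and then let $x\downarrow y_{n-1}$. We obtain $W\le W^*+o(\lambda)$. Part (i) gives the reverse inequality. ∎

## Appendix C. Detailed proof of Proposition 2

In (E) put $j=n$. Announce the mode publicly unless $M\in\{1,j\}$, and otherwise announce that $M\in\{1,j\}$. By Proposition 1 it suffices to treat two modes, which we label $1$ and $2$. Under our hypotheses, $B=\mathrm E(L-T)^+$ for these two modes in both (E) and (N).

In mode 2, warn each customer independently with a small fixed probability $\epsilon$. The unwarned customers hold the belief $\rho\propto(\pi_1,(1-\epsilon)\pi_2)$. Apply Lemma 2 to them, with

$$\ell_1=L_1,\qquad \ell_2=(1-\epsilon)L_2,\qquad e_1=0,\qquad e_2=\epsilon L_2,$$

and keep the notation of its proof. Take $\epsilon$ so small that $\ell_2-\ell_1$ is a positive multiple of $\lambda$.

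**The unwarned customers.** We have $C=\sum_i\rho_i(L_i-T+I_i(T))\ge\rho_2(L_2-T)$. Since $F$ is $1/\ell$-Lipschitz on $[0,T]$ and $L_1\le\ell$, the function $t-L_1F(t)$ is nondecreasing there. Lemma 1(i) gives

$$
I_1(t)=(t-L_1F(t))^++O(\sqrt\lambda),\qquad w_1(t)=(L_1F(t)-t)^++O(\sqrt\lambda) \tag{13}
$$

for $0<t\le T$.

Suppose that $t-e_2-\ell_2F(t)$ had a positive maximum on $[0,T]$. At a maximizer both $w_1$ and $w_2$ would be $O(\sqrt\lambda)$, which contradicts $c\ge C$ for large $\lambda$. Hence $I_2(T)=O(\sqrt\lambda)$, and

$$C=\sum_i\rho_i(L_i-T)^++O(\sqrt\lambda).$$

For small $\epsilon$, it follows that $C-e$ is of order $\lambda$ and that $F(0)$ is bounded away from zero. In (E) the first unwarned arrival time is $t_1=e-C<0$. In (N) put $t_1=0$. There $L_i<2T$ implies $2C<e+\ell$, so $F(0)=(2C-e)/\ell<1$. In both cases $c(t_1)=C$.

**The warned customers.** In (E) let them arrive uniformly on $[t_1-e_2,t_1]$. On this interval $w_2$ is constant and $w_1$ is decreasing, and earlier times are worse in both modes. So nobody gains by deviating to a time before $t_1$. In (N) let them arrive at $0$.

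It remains to show that $w_2(t)\ge w_2(t_1)$ for $t>t_1$. Since $c(t)\ge c(t_1)$, it is enough that either $w_1(t)\le w_1(t_1)$ or $(w_2-w_1)(t)\ge(w_2-w_1)(t_1)$. There are three cases.

- If $t\le0$, which occurs only in (E), then $(w_2-w_1)(t)=e_2+(\ell_2-\ell_1)F(t)\ge e_2=(w_2-w_1)(t_1)$.
- If $t>0$ and $L_1F(t)\le t$, then $w_1(t)=O(\sqrt\lambda)$ by (13). But $w_1(t_1)$ equals $C-e$ in (E) and $L_1F(0)/2$ in (N), so it is of order $\lambda$.
- If $t>0$ and $L_1F(t)>t$, then $(w_2-w_1)(t)\ge e_2+(\ell_2-\ell_1)F(0)-O(\sqrt\lambda)$. For large $\lambda$ this exceeds the value at $t_1$, which is $e_2$ in (E) and $\frac12(e_2+(\ell_2-\ell_1)F(0))$ in (N).

The profile is therefore an equilibrium for all large $\lambda$, and

$$W=B-\pi_2\epsilon\big(L_2-T-w_2(t_1)\big)+O(\sqrt\lambda).$$

Up to $O(\epsilon\lambda+\sqrt\lambda)$, the cost $w_2(t_1)$ equals $B$ in (E) and $BL_2/\mathrm EL$ in (N). Both are smaller than $L_2-T$ by a positive multiple of $\lambda$, because $(L_1-T)^+/L_1<(L_2-T)/L_2$. A sufficiently small fixed $\epsilon$ completes the proof. ∎
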